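\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dg}{dg}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nt}[1]{\|#1\|_\tau}

\title{The Sharp Exponential Rate for Approximating Uniform Random Rotations
by Multi-Stage Hadamard Rotations}
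\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Products of Walsh--Hadamard matrices and random sign diagonals are a standard
fast substitute for uniform random rotations. Zilca and Mendelson showed that
two such stages reproduce each coordinate of a uniformly rotated vector, but
leave the whole vector at a constant Wasserstein distance from uniform.

We determine how this distance decays with the number $k$ of stages. For every
unit input, as the dimension tends to infinity, it lies between $2^{-k}$ and
$2^{-k+O(\log^2k)}$. Thus $(1+o(1))\log_2(1/\varepsilon)$ stages are necessary
and sufficient for accuracy $\varepsilon$. More generally, for $n$ orthonormal
inputs rotated together, the normalized distance equals the value given by
Shannon's Gaussian distortion--rate function at $(k-O(\log^2k))/n$ bits per
coordinate. No sampler using as many random bits can beat the value at $k/n$
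bits. Up to $O(\log^2k)$ stages, the Hadamard construction therefore uses its
randomness optimally.

The upper bound applies to every Lipschitz function of the output, including
the error of nearest-codeword quantization with an arbitrary codebook. It also
gives explicit codebooks approaching the Gaussian distortion--rate function at
every rate.
\end{abstract}

\section{Introduction}

Many algorithms for compression, hashing and kernel approximation are analyzed
with a Haar-distributed orthogonal matrix $R$, and then implemented with
\begin{equation}\label{eq:T}
T_k=FD_k\,FD_{k-1}\cdots FD_1,\qquad F=d^{-1/2}H .
\end{equation}
Here $H$ is the Walsh--Hadamard matrix of order $d$, and the $D_j$ are
independent diagonal matrices of independent uniform signs
\cite{AC,AILRS,DRIVE,ORF}. Applying $T_k$ takes $O(kd\log d)$ operations, and
sampling it takes $kd$ random bits.

Zilca and Mendelson \cite{ZM} compared the laws of $T_2u$ and $Ru$ directly.
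They found that single coordinates agree in the limit $d\to\infty$, whereas for
$u=e_1$ the Wasserstein distance between the full vectors tends to about
$0.636$. The known positive results for three stages concern blocks of
coordinates of fixed size \cite{BKMPV} or particular algorithms. A bound for the
full vector would cover all Lipschitz statistics at once. This leads to the
following question.

\begin{quote}
How many stages does it take for the law of the whole vector $T_ku$ to come
within $\varepsilon$ of the law of $Ru$, for every input $u$?
\end{quote}

Since $T_ku$ takes at most $2^{kd}$ values, a volume argument shows that about
$\log_2(1/\varepsilon)$ stages are needed. A set of $2^{kd}$ independent uniform
points would match the volume bound. The possible values of $T_ku$, however,
form one fixed and highly structured set. We prove that this set does almost as
well.

\subsection{What we prove}

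There is an absolute constant $C$ such that, for every $k\ge2$,
\begin{equation}\label{eq:intro-one}
2^{-k}\le\liminf_{d\to\infty}\ \inf_{|u|=1}W_1(T_ku,Ru)
\le\limsup_{d\to\infty}\ \sup_{|u|=1}W_2(T_ku,Ru)\le2^{-k+C\log^2k}.
\end{equation}
On the exponential scale, each stage halves the error, whatever the input.

We obtain \eqref{eq:intro-one} from a statement about several inputs. Define
\begin{equation}\label{eq:Psi}
\Psi(\alpha)=\sqrt{2-2\sqrt{1-4^{-\alpha}}}\quad(\alpha\ge0),
\qquad \Psi(\alpha)=\sqrt2\quad(\alpha<0).
\end{equation}
For $\alpha\ge0$ one has $2^{-\alpha}\le\Psi(\alpha)\le\sqrt2\,2^{-\alpha}$. Fix
$n\ge1$, $k\ge2$ and $p\in\{1,2\}$. Theorems~\ref{thm:upper}
and~\ref{thm:lower} say that, uniformly over $d\times n$ matrices $U$ with
orthonormal columns,
\begin{equation}\label{eq:intro-n}
\Psi\Big(\frac kn\Big)-o(1)\le\frac{W_p(T_kU,RU)}{\sqrt n}
\le\Psi\Big(\frac{k-C\log^2k}{n}\Big)+o(1)\qquad(d\to\infty).
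\end{equation}
If we then let $k,n\to\infty$ with $k/n\to\alpha$, the two sides meet, and the
normalized distance converges to $\Psi(\alpha)$.

We also settle the largest two-stage distance over all inputs, which was left
open in \cite{ZM}. Its limit is $\sqrt{2-2/\sqrt\pi}\approx0.934$
(Proposition~\ref{prop:two}).

\subsection{Why this matters}

The upper bound makes no assumption on how a statistic combines coordinates.
Any $1$-Lipschitz performance measure of the rotated vector has nearly the same
distribution under $T_k$ as under $R$, and the number of stages required does
not grow with $d$. For such measures, this supplies the transfer from
distributions to algorithms asked for in \cite{ZM}. The lower bound holds for
every sampler that uses $kd$ random bits, so changing the construction can save
at most $O(d\log^2k)$ of them. Section~\ref{sec:scope} gives two applications to
quantization.

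\subsection{Limitations}

The parameters $k$ and $n$ are fixed while $d\to\infty$, and we do not estimate
how large $d$ must be. The constant $C$ is not optimized, so the upper bound is
uninformative for very small $k$, such as $k=3$. We do not know whether
$O(\log^2k)$ can be replaced by $O(1)$. Discontinuous statistics are not
covered in general, since $T_ku$ is discrete and $Ru$ is not.

\section{Related work}

\paragraph{Output laws of Hadamard rotations}
In addition to the full-vector separation, \cite{ZM} proves one-coordinate
bounds of order $\sqrt{\log d/d}$ for two stages. Ben-Basat, Kuszmaul,
Mitzenmacher, Portnoy and Vargaftik \cite{BKMPV} obtain the order $d^{-1/2}$.
They also show that three stages suffice for a fixed codebook applied to blocks
of fixed size. Sun and Xu \cite{SX} prove dimension-reduction guarantees for
three stages. These results do not bound the full-vector distance, which by
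\eqref{eq:intro-one} is asymptotically at least $1/8$ when $k=3$.

\paragraph{Random walks made of plane rotations}
Mixing bounds are known for Kac's walk and its variants, for the whole matrix
\cite{Oliveira,Sepehri} and for a few columns \cite{PSV,CQSYZ}. Those walks have
continuous angles, so two nearby copies can be brought closer by slightly
shifting an angle. Signs cannot be shifted slightly, and our upper bound uses
entropy instead. Bounding the distance from below through the size of the
support is classical; see \cite{Shannon,Oliveira,ZM}.

\paragraph{Coding theory}
The function $\Psi$ is the Gaussian distortion--rate function \cite{Shannon},
written for codewords that have the same norm as the source.
Theorem~\ref{thm:entropy} is a resolvability statement in the sense of Han and
Verd\'u \cite{HV}, for one explicit code in place of a random code. The last
step of its proof is modeled on area-theorem arguments \cite{MMU,KKMPSU}.

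\paragraph{Sources of the method}
Revealing a little information in order to decorrelate a posterior is known as
pinning \cite{Montanari,RT}. The principle that a function with few possible
gradients has mean-field behavior is due to Chatterjee and Dembo \cite{CD}; see
also \cite{Eldan}. We count gradients by Maurey's sampling argument
\cite{Pisier}. Stein kernels were used to bound entropy and transport distance
in \cite{LNP}, and ours comes from the zero-bias construction \cite{GR}. The
device of testing a positive matrix field against a Brenier map appears in
Serre's work \cite{Serre}.

\section{Setup and preliminaries}

The dimension $d$ runs over powers of two, and $\log$ is the natural logarithm.
The matrix $F$ is orthogonal, with entries $\pm d^{-1/2}$. Let $\cV_{d,n}$ be
the set of $U\in\R^{d\times n}$ with $U^\top U=I_n$.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the
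operator norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. For a
$d\times d$ matrix $A$, put
\[
\tau(A)=d^{-1}\tr A,\qquad \nt A^2=\tau(A^\top A),
\]
and let $\dg A$ be $A$ with its off-diagonal entries set to zero.

\subsection{Probability metrics}

For random elements $A,B$ of $\R^{d\times n}$, the distance $W_p(A,B)$ is the
infimum of $(\E|A-B|^p)^{1/p}$ over all couplings. Thus $W_1\le W_2$. We denote
differential entropy by $h$ and relative entropy by $\KL$. The letter $G$
denotes a $d\times n$ matrix of independent standard Gaussians. If
$\E|Y|^2=nd$, then $\KL(Y\|G)=h(G)-h(Y)$.

For $U\in\cV_{d,n}$, the matrix $G(G^\top G)^{-1/2}$ has the law of $RU$. Since
$G^\top G/d\to I_n$ in $L^2$ for fixed $n$,
\begin{equation}\label{eq:polar}
W_2(G/\sqrt d,\,RU)\to0 .
\end{equation}

\subsection{Standard facts}

Besides the Efron--Stein and Gaussian Poincar\'e inequalities, we use the
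following results.

\begin{enumerate}[label=(F\arabic*)]
\item\label{F:tal} Talagrand's inequality \cite{Talagrand}:
$W_2(Y,G)^2\le2\,\KL(Y\|G)$.
\item\label{F:bre} Let $Y$ have finite second moment and a smooth positive
density $p$ with $\nabla^2(-\log p)\preceq\delta^{-2}I$. There is a
$\delta^{-1}$-Lipschitz map $f$, the gradient of a convex function, such that
$f(Y)$ has the standard Gaussian density $\varphi$. Moreover,
$p=(\varphi\circ f)\det\nabla f$ almost everywhere. These are theorems of
Brenier, McCann and Caffarelli; see \cite[Chapters 2 and 4]{Villani} and
\cite{Caffarelli,CP}.
\item\label{F:hyp} A polynomial of degree at most two in independent uniform
signs has $L^p$ norm at most $p-1$ times its $L^2$ norm, for $p\ge2$
\cite[Chapter 9]{OD}.
\item\label{F:khi} For independent uniform signs $\varepsilon_z$ and fixed
$d\times d$ matrices $B_z$,
$\E\|\sum_z\varepsilon_zB_z\|\le\sqrt{2v\log(2d)}$, where
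$v=\max\{\|\sum_zB_zB_z^\top\|,\|\sum_zB_z^\top B_z\|\}$
\cite[Theorem 4.1.1]{Tropp}.
\end{enumerate}

\section{Positive result: full-vector approximation at the optimal rate}

\begin{theorem}[Wasserstein upper bound]\label{thm:upper}
There is an absolute constant $C$ such that, for all $n\ge1$ and $k\ge2$,
\[
\limsup_{d\to\infty}\ \sup_{U\in\cV_{d,n}}\frac{W_2(T_kU,RU)}{\sqrt n}
\le\Psi\Big(\frac{k-C\log^2k}{n}\Big).
\]
\end{theorem}

The first stage serves only to spread the input over the coordinates. The other
stages are handled by the next theorem.

\begin{theorem}[Entropy of the noisy output]\label{thm:entropy}
There are absolute constants $k_0,C_0$ with the following property. Fix
$k\ge k_0$, $n\ge1$, $B<\infty$ and $0<\alpha\le(k-C_0\log^2k)/n$. Put
$\delta=2^{-\alpha}$ and $\rho=\sqrt{1-\delta^2}$. For each $d$, let
$X\in\R^{d\times n}$ be deterministic, with $X^\top X=dI_n$ and all rows of norm
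at most $B$. Then $V=FD_k\cdots FD_2X$ and an independent $G$ satisfy
\[
\limsup_{d\to\infty}\frac1d\,\KL(\rho V+\delta G\,\|\,G)\le e^{-k^2}.
\]
\end{theorem}

\subsection{Interpretation}

Think of the signs as a message and of $V$ as its codeword. The channel
$V\mapsto\rho V+\delta G$ has capacity $n\alpha d$ bits, and the message has
about $kd$ bits. Theorem~\ref{thm:entropy} says that the channel output has
almost maximal entropy once the message is slightly longer than the capacity.
The output is then close to Gaussian. It is also at normalized distance
$\sqrt{2-2\rho}=\Psi(\alpha)$ from $V$, which explains
Theorem~\ref{thm:upper}.

\subsection{Proof roadmap}

We observe the noisy output together with some of the sign diagonals, and study
the posterior law of the others.

\smallskip\noindent\textbf{Step 1: factorize the posterior.}
After $o(d)$ further bits are revealed, the posterior mean of the relevant
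matrix products is the product of the posterior means of their factors.

\smallskip\noindent\textbf{Step 2: bound the entropy deficit.}
A Stein kernel and Step~1 bound the entropy deficit of the output by the size of
the posterior mean $M$ of the rotation.

\smallskip\noindent\textbf{Step 3: find an informative diagonal.}
The matrix $M$ can be large only if some hidden diagonal is well predicted.
Revealing that diagonal must then increase the deficit.

\smallskip\noindent\textbf{Step 4: reveal the diagonals one at a time.}
A deficit of $e^{-k^2}d$ grows to $d$ in $O(\log k)$ steps. After that, most
steps add almost $d$ bits. The deficit cannot exceed the capacity, so it must
have been smaller at the start.

\subsection{Proof of the entropy theorem}

\paragraph{Common notation}
The parameters $k,n,B,\alpha$ are fixed, and implicit constants may depend on
them until Step~4. For random quantities, $o(1)$ means convergence to zero in
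probability. For $2\le j<l\le k+1$, set
\[
P_{l,j}=FD_{l-1}F\cdots D_{j+1}F,\qquad S_l=P_{l,2},\qquad S=S_{k+1},
\]
with $P_{j+1,j}=F$. Thus $V=SD_2X$, and $S_l=P_{l,j}D_jS_j$ for $3\le j<l$. Let
$G_0$ be a standard Gaussian matrix independent of the signs, and put
\[
\xi=\rho D_2X+\delta G_0,\qquad Y=S\xi=\rho V+\delta G .
\]
Here $G=SG_0$ is again standard Gaussian and independent of the signs.

Let $\cI=\{4,\dots,k\}$, $m=k-3$ and $L=n\log(1/\delta)$. For $J\subseteq\cI$,
let $\cD_J=(D_3,(D_j)_{j\in J})$, and let $p_J$ be the conditional density of
$Y$ given $\cD_J$. The \emph{deficit} is
\[
\kappa_d(J)=\frac{h(G)-h(Y\mid\cD_J)}{d}.
\]
It increases with $J$. Since $\E[|Y|^2\mid\cD_J]=nd$ and
$h(Y\mid\cD_J)\ge h(\delta G)$,
\begin{equation}\label{eq:range}
0\le\frac1d\KL(Y\|G)\le\kappa_d(\emptyset)\le\kappa_d(J)\le L .
\end{equation}
Pass to a subsequence along which $\kappa_d(\emptyset)$ tends to its upper limit
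and every $\kappa_d(J)$ has a limit $\kappa(J)$. We must show that
$\kappa(\emptyset)\le e^{-k^2}$.

\paragraph{A Stein kernel}
Let $x_i,\xi_i\in\R^n$ be the rows of $X,\xi$. The $\xi_i$ are independent, and
$\xi_i$ has the law of $\rho\varepsilon x_i+\delta z$, where $\varepsilon$ is a
uniform sign and $z$ is standard Gaussian. Let $\theta$ be uniform on $[-1,1]$.
Let $\omega_i$ be the ratio of the density of $\rho\theta x_i+\delta z$ to the
density of $\xi_i$, evaluated at $\xi_i$. With
$y=\rho\ip{x_i}{\xi_i}/\delta^2$,
\[
\omega_i=\int_0^1\frac{\cosh(sy)}{\cosh y}\,
e^{(1-s^2)\rho^2|x_i|^2/(2\delta^2)}\,ds\le e^{B^2/(2\delta^2)},
\qquad \E\omega_i=1 .
\]
For a Lipschitz $f:\R^n\to\R^n$, Gaussian integration by parts gives
$\E\ip{\delta z}{f(\xi_i)}=\delta^2\,\E\tr\nabla f(\xi_i)$. The fundamental
theorem of calculus gives
\[
\E\ip{\rho\varepsilon x_i}{f(\xi_i)}
=\rho^2\,\E\big[x_i^\top\nabla f(\rho\theta x_i+\delta z)x_i\big]
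=\rho^2\,\E\big[\omega_i\,x_i^\top\nabla f(\xi_i)x_i\big].
\]
(These identities are immediate for smooth Lipschitz $f$, and follow in general
by mollification.) For $1\le a,b\le n$, define
\[
\Omega_{ab}=\diag(\omega_ix_{ia}x_{ib})_{i\le d},\qquad
\Omega^\circ_{ab}=\Omega_{ab}-\tau(\Omega_{ab})I,\qquad
K_{ab}=\delta^2\one_{a=b}I+\rho^2S\Omega_{ab}S^\top .
\]
The block matrix $(\Omega_{ab})$ is positive semidefinite, so the
$nd\times nd$ matrix $K=(K_{ab})$ satisfies $K\succeq\delta^2I$. Summing the
identities above over the rows, and changing variables by $S$, we obtain
\begin{equation}\label{eq:stein}
\E\ip{Y}{f(Y)}=\E\tr\big(K\nabla f(Y)\big)
\end{equation}
for every Lipschitz $f:\R^{d\times n}\to\R^{d\times n}$. The map $f$ may depend
on $D_3,\dots,D_k$, because these are independent of $\xi$. Since the
$\omega_i$ are bounded and independent,
\begin{equation}\label{eq:lln}
\tau(\Omega_{ab})=\one_{a=b}+o(1).
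\end{equation}

\paragraph{Auxiliary lemmas}
Call a sequence of random matrices \emph{flat} if $\|A\|_{\max}\le d^{-1/3}$
with probability tending to one. The next three lemmas are proved in
Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:flat}
If $A=P_{l,j}$, or if $A=S_l\Omega^\circ_{ab}S_j^\top$ with $4\le j,l\le k+1$,
then $\E\|A\|_{\max}=O(d^{-2/5})$. In particular, these matrices and their
transposes are flat.
\end{lemma}

\begin{lemma}\label{lem:schur}
Let $\circ$ denote the entrywise product and $\one$ the all-ones vector. Then
$\E\|P_{l,j}\circ P_{l,j}-d^{-1}\one\one^\top\|\to0$.
\end{lemma}

\begin{lemma}\label{lem:conc}
For every $J\subseteq\cI$, $\Var\log p_J(Y)=O(d\log^2d)$.
\end{lemma}

\paragraph{Step 1: factorization of the posterior}
Fix $J\subseteq\cI$. Call the diagonal matrices $D_j$ ($j\in\cI$) and
$\Omega^\circ_{ab}$ \emph{letters}. Their entries are bounded in absolute value
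by a constant $b_0$. Call a random variable \emph{short} if it takes at most
$\exp(d/\sqrt{\log d})$ values.

Start with $\cF=\sigma(Y,\cD_J)$, and consider the energy
$\sum_\Lambda\E\nt{\E[\Lambda\mid\cF]}^2$, summed over the letters. As long as
adjoining some short variable to $\cF$ raises the energy by more than
$(\log d)^{-1/4}$, adjoin one. The energy is bounded, so this stops after
$O((\log d)^{1/4})$ steps. We end with
\[
\cF=\sigma(Y,\cD_J,\zeta),\qquad\text{where $\zeta$ takes $e^{o(d)}$ values.}
\]
Write $\bar A=\E[A\mid\cF]$. By Pythagoras' theorem, every letter $\Lambda$ and
every short $\zeta'$ satisfy
\begin{equation}\label{eq:sat}
\E\nt{\E[\Lambda\mid\cF,\zeta']-\bar\Lambda}^2\le(\log d)^{-1/4}.
\end{equation}

A \emph{word} is a product $A=N_0\Lambda_1N_1\cdots\Lambda_sN_s$, where $s\ge0$
is fixed, the $\Lambda_i$ are letters, and the $N_i$ are $\cF$-measurable
matrices of uniformly bounded operator norm. Letters may repeat.

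\begin{lemma}[Decorrelation]\label{lem:decor}
Let $A$ be a word and $0\le t\le s$. Suppose that the part of $A$ to the left of
$\Lambda_i$ is flat for each $i\le t$, and that the part to the right of
$\Lambda_i$ is flat for each $i>t$. Then, for every letter $\Lambda$,
\[
\E\big|\tau\big((\Lambda-\bar\Lambda)A\big)\big|\to0 .
\]
\end{lemma}

\begin{proof}
We first approximate $\dg A$ by a function of $\cF$ and a short variable. Fix an
outcome at which all the assumed flatness inequalities hold, and let
$\beta=1/\log d$. Using auxiliary randomness, form $\tilde\Lambda_i$ by
replacing each diagonal entry $\lambda$ of $\Lambda_i$ by
$(b_0/\beta)\sign\lambda$ with probability $\beta|\lambda|/b_0$, and by $0$
otherwise. Do this independently for all entries and all positions $i$. The new
entry has mean $\lambda$ and variance at most $b_0^2/\beta$.

Substitute $\tilde\Lambda_i$ for $\Lambda_i$ in the order
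$i=t,t-1,\dots,1,t+1,\dots,s$, and call the result $\tilde A$. Each substitution
changes the product by $Q(\tilde\Lambda_i-\Lambda_i)Q'$. Because of the order
chosen, one of $Q,Q'$ is an unmodified flat part of $A$. The other has operator
norm $O(\beta^{-(s-1)})$ and does not involve $\tilde\Lambda_i$. Averaging over
$\tilde\Lambda_i$, the squared $\tau$-norm of the change in the diagonal is at
most
\[
\frac{b_0^2}{\beta d}\sum_{x,y}Q_{xy}^2(Q'_{yx})^2=O(d^{-2/3}\beta^{-2s}).
\]
By Markov's inequality, some realization of
$(\tilde\Lambda_1,\dots,\tilde\Lambda_s)$ has at most $3s\beta d$ nonzero
entries and satisfies $\nt{\dg\tilde A-\dg A}=O(d^{-1/3}\beta^{-s})=o(1)$.

Let $\zeta'$ be the first such realization in a fixed ordering, and let
$v=\dg\tilde A$. At outcomes where flatness fails, give $\zeta'$ a special value
and put $v=0$. Then $v$ is $\sigma(\cF,\zeta')$-measurable, $\nt v=O(1)$, and
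$\E\nt{v-\dg A}\to0$. Append to $\zeta'$ the sign $\varepsilon$ of
$\tau((\Lambda-\bar\Lambda)v)$. The variable $\zeta'$ takes
$\exp(O(d\log\log d/\log d))$ values, so it is short for large $d$. By
\eqref{eq:sat} and Cauchy--Schwarz,
\[
\E\big|\tau((\Lambda-\bar\Lambda)v)\big|
=\E\,\tau\big((\E[\Lambda\mid\cF,\zeta']-\bar\Lambda)\,\varepsilon v\big)\to0 .
\]
Since $\Lambda-\bar\Lambda$ is diagonal and bounded, the lemma follows.
\end{proof}

Write $A\approx A'$ if $\E\nt{A-A'}\to0$.

\begin{lemma}[Factorization]\label{lem:factor}
If the part of a word $A$ strictly between any two of its letters is flat, then
$\bar A\approx N_0\bar\Lambda_1N_1\cdots\bar\Lambda_sN_s$.
\end{lemma}

\begin{proof}
We use induction on $s$, the case $s=0$ being trivial. Write
$A=N_0\Lambda_1A'$, and let $Q=\E[(\Lambda_1-\bar\Lambda_1)A'\mid\cF]$. This
matrix is $\cF$-measurable and has bounded operator norm. Hence $A'Q^\top$ is a
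word, and the part to the left of each of its letters is flat. By
Lemma~\ref{lem:decor},
\[
\E\nt Q^2=\E\,\tau\big((\Lambda_1-\bar\Lambda_1)A'Q^\top\big)\to0 .
\]
Thus $\bar A\approx N_0\bar\Lambda_1\,\E[A'\mid\cF]$, and the induction
hypothesis applies to $A'$.
\end{proof}

Set
\[
M=\bar S,\qquad q=\liminf_{d\to\infty}\E\nt M^2 .
\]
The matrix $S_4=FD_3F$ is $\cF$-measurable, so $S=FD_k\cdots FD_4S_4$ and
$S\Omega^\circ_{ab}S^\top$ are words. The parts between two of their letters are
all covered by Lemma~\ref{lem:flat}. Applying Lemma~\ref{lem:factor} to both
words gives
\begin{equation}\label{eq:mf}
M\approx F\bar D_k\cdots F\bar D_4S_4,\qquad
\E[S\Omega^\circ_{ab}S^\top\mid\cF]\approx M\,\overline{\Omega^\circ_{ab}}\,M^\top .
\end{equation}

\paragraph{Step 2: the deficit is controlled by the posterior mean}

\begin{lemma}\label{lem:deficit}
We have $\kappa(J)\le2Lq$.
\end{lemma}

\begin{proof}
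The density $p_J$ is a finite mixture of Gaussians with covariance $\delta^2I$,
so $\nabla^2(-\log p_J)\preceq\delta^{-2}I$. For each value of $\cD_J$, let $f$
be the map from \ref{F:bre}. The Jacobian equation gives
\[
\E\log\det\nabla f(Y)=h(G)-h(Y\mid\cD_J)=d\,\kappa_d(J).
\]
The matrix $\nabla f(Y)$ is almost surely positive definite, and it is
$\cF$-measurable. Apply Cauchy--Schwarz, then \eqref{eq:stein}, and then the
inequality $x\ge1+\log x$ to the eigenvalues of $\bar K\nabla f(Y)$:
\[
nd\ge\E\ip Y{f(Y)}=\E\tr\big(\bar K\nabla f(Y)\big)
\ge nd+\E\log\det\bar K+d\,\kappa_d(J).
\]
Hence $d\,\kappa_d(J)\le-\E\log\det\bar K$.

By \eqref{eq:lln} and \eqref{eq:mf},
\[
\bar K_{ab}\approx K'_{ab}:=\one_{a=b}(I-\rho^2MM^\top)+\rho^2M\bar\Omega_{ab}M^\top .
\]
The last terms form a positive semidefinite block matrix, and $\|M\|\le1$.
Therefore
\[
K'\succeq I_n\otimes(I-\rho^2MM^\top)\succeq\delta^2I .
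\]
Also $\bar K\succeq\delta^2I$. It follows that
$|\log\det\bar K-\log\det K'|\le\delta^{-2}\sqrt{nd}\,|\bar K-K'|$, which has
expectation $o(d)$. By convexity, $-\log(1-\rho^2x)\le x\log(1/\delta^2)$ on
$[0,1]$. Consequently,
\[
\kappa_d(J)\le-n\,\E\,\tau\big(\log(I-\rho^2MM^\top)\big)+o(1)
\le2L\,\E\nt M^2+o(1).\qedhere
\]
\end{proof}

\paragraph{Step 3: a large deficit forces a large increment}

\begin{lemma}\label{lem:step}
Let $J\subsetneq\cI$, and put $r=m-|J|$,
\[
g=\max_{j\in\cI\setminus J}\big(\kappa(J\cup\{j\})-\kappa(J)\big),\qquad
c=\min\Big\{1,\ 2g,\ \frac{g+\log\cosh(\log m)}{\log m}\Big\}.
\]
Then the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\cI\setminus J$ contains two consecutive integers, then
$\kappa(J)\le2Lc^2$.
\item In all cases, $r(1-c)\,\kappa(J)\le2Lc$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:cj}
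\nt{\bar D_j}^2\le c+o(1)\qquad(j\in\cI\setminus J).
\end{equation}
By Bayes' rule, the conditional probability of the realized value of $D_j$,
given $(Y,\cD_J)$, is
\[
\pi(D_j)=2^{-d}p_{J\cup\{j\}}(Y)/p_J(Y).
\]
Since $\E\log p_J(Y)=d\,\kappa_d(J)-h(G)$, Lemma~\ref{lem:conc} gives
$d^{-1}\log(2^d\pi(D_j))\le g+o(1)$.

For each value $z$ of $\zeta$, there is a $\sigma(Y,\cD_J)$-measurable vector
$a^z\in[-1,1]^d$ such that $\bar D_j=\diag(a^z)$ on $\{\zeta=z\}$. Fix
$\lambda>0$. The formula
\[
\pi_z(\varepsilon)=2^{-d}\prod_{i=1}^d
\frac{e^{\lambda a^z_i\varepsilon_i}}{\cosh(\lambda a^z_i)}
\]
defines a probability distribution on sign vectors, so
$\E[\pi_z(D_j)/\pi(D_j)]\le1$. Summing over $z$ gives
$\E[\pi_\zeta(D_j)/\pi(D_j)]\le e^{o(d)}$. By Markov's inequality,
\[
\lambda\,\tau(\bar D_jD_j)-\tau\big(\log\cosh(\lambda\bar D_j)\big)\le g+o(1).
\]
Lemma~\ref{lem:decor} with $s=0$ gives $\tau(\bar D_jD_j)=\nt{\bar D_j}^2+o(1)$.
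Now take $\lambda=1$ and use $\log\cosh x\le x^2/2$. Then take $\lambda=\log m$
and use $\log\cosh(\lambda x)\le\log\cosh\lambda$ for $|x|\le1$. Together these
prove \eqref{eq:cj}.

\emph{Proof of \textup{(i)}.}
Suppose $j,j+1\in\cI\setminus J$. All factors in the product for $M$ in
\eqref{eq:mf} are contractions, and $F_{xy}^2=1/d$. Thus
\[
\nt M^2\le\nt{\bar D_{j+1}F\bar D_j}^2+o(1)
=\nt{\bar D_{j+1}}^2\,\nt{\bar D_j}^2+o(1).
\]
Hence $q\le c^2$, and Lemma~\ref{lem:deficit} gives (i).

\emph{Proof of \textup{(ii)}.}
Put $\Theta=S^\top M$ and $\chi=\tau(\Theta)$. Then $\nt\Theta=\nt M$ and
$\E\chi=\E\nt M^2$. For $j\in\cI\setminus J$, write
\[
\dg(S_j\Theta S_j^\top)=\chi I+w_j,\qquad\text{so that }\tau(w_j)=0 .
\]
Since $S=P_{k+1,j}D_jS_j$, we have $S_j\Theta S_j^\top=D_jA_j$, where
$A_j=P_{k+1,j}^\top MS_j^\top$. This is a word whose letters are
$D_{j+1},\dots,D_k$ followed by $D_4,\dots,D_{j-1}$. For $l>j$, the part to the
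left of $D_l$ is $P_{l,j}^\top$. For $l<j$, the part to the right of $D_l$ is
$P_{j,l}^\top$. So Lemma~\ref{lem:decor} applies, and
\[
\chi=\tau(D_jA_j)=\tau(\bar D_jA_j)+o(1).
\]
Because $\nt{\dg A_j}^2=\chi^2+\nt{w_j}^2$, Cauchy--Schwarz and \eqref{eq:cj}
yield
\begin{equation}\label{eq:wj}
(1-c)\chi^2\le c\,\nt{w_j}^2+o(1).
\end{equation}

Next we show that the matrices $\Theta_j=S_j^\top w_jS_j$ are almost orthogonal.
For $j<l$,
\[
\tau(\Theta_l\Theta_j)=\tau(w_lP_{l,j}w_jP_{l,j}^\top)
=\frac1d\sum_{x,y}(w_l)_{xx}\,(P_{l,j})_{xy}^2\,(w_j)_{yy}=o(1).
\]
The last equality uses Lemma~\ref{lem:schur}, $\tau(w_j)=0$ and
$\nt{w_j},\nt{w_l}\le1$. Lemma~\ref{lem:schur} is an operator norm bound, so the
dependence of $w_j,w_l$ on the signs does not matter. We also have
$\tau(\Theta^\top\Theta_j)=\nt{\Theta_j}^2=\nt{w_j}^2$. Expanding
$\nt{\Theta-\sum_j\Theta_j}^2\ge0$ therefore gives
\[
\sum_{j\in\cI\setminus J}\nt{w_j}^2\le\nt M^2+o(1).
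\]
Sum \eqref{eq:wj} over $j$ and take expectations. All the quantities are
bounded, and $\E\chi^2\ge(\E\chi)^2$, so $r(1-c)q^2\le cq$. Hence
$r(1-c)q\le c$, and Lemma~\ref{lem:deficit} gives (ii).
\end{proof}

\paragraph{Step 4: conclusion}
Implicit constants are now absolute. For $k_0$ large, we have
$L=n\alpha\log2\le k\log2\le m$. Suppose that $\kappa(\emptyset)>e^{-k^2}$.

Start from $J_0=\emptyset$, and obtain $J_{t+1}$ from $J_t$ by adding an index
with the largest increment. Write $\kappa_t=\kappa(J_t)$, and let $c_t$ be the
number $c$ of Lemma~\ref{lem:step} for $J_t$. The definition of $c_t$ and the
bound $\log\cosh\lambda\le\lambda-\log2+e^{-2\lambda}$ give
\begin{equation}\label{eq:incr}
\kappa_{t+1}-\kappa_t\ge\frac{c_t}2,\qquad
\kappa_{t+1}-\kappa_t\ge\log2-(1-c_t)\log m-m^{-2}.
\end{equation}

For $t\le m/4$, two consecutive indices remain outside $J_t$. By
Lemma~\ref{lem:step}(i) and \eqref{eq:incr},
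$8m\kappa_{t+1}\ge\sqrt{8m\kappa_t}$. After $\lceil2\log_2k\rceil$ steps, we
therefore have $8m\kappa_t\ge e^{-1}$.

Lemma~\ref{lem:step}(ii) gives
\begin{equation}\label{eq:ct}
c_t\ge\frac{(m-t)\kappa_t}{(m-t)\kappa_t+2m}.
\end{equation}
For $t\le m/2$ this is at least $\kappa_t/(\kappa_t+4)$, so
\[
\kappa_{t+1}\ge\kappa_t+\tfrac1{10}\min\{\kappa_t,1\}.
\]
Thus $\kappa_{t_0}\ge1$ for some $t_0=O(\log m)$, and $t_0\le m/4$ if $k_0$ is
large. The same recursion shows that $\kappa_t\ge(t-t_0+1)/10$ for
$t_0\le t\le m/2$, and that $\kappa_t\ge m/40$ for $t>m/2$. Returning to
\eqref{eq:ct},
\[
1-c_t\le\frac{2m}{(m-t)\kappa_t}\le
\begin{cases}
40/(t-t_0+1),&t_0\le t\le m/2,\\
80/(m-t),&m/2<t<m.
\end{cases}
\]
These bounds sum to at most $120(1+\log m)$. By \eqref{eq:range} and the second
inequality in \eqref{eq:incr},
\[
n\alpha\log2=L\ge\kappa_m\ge(m-t_0)\log2-120(1+\log m)\log m-1 .
\]
So $n\alpha\ge k-O(\log^2k)$. For $C_0$ large, this contradicts the hypothesis
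on $\alpha$, and Theorem~\ref{thm:entropy} is proved.\qed

\subsection{Proof of the Wasserstein upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The independent coupling gives the bound $\sqrt2$. By taking $C$ large, we may
therefore assume that $k$ is large and that $\alpha=(k-C_0\log^2k)/n$ exceeds
$1/n$. It suffices to prove the bound $\Psi(\alpha-1/n)$.

Let $X$ and $V$ be as in Theorem~\ref{thm:entropy}, and let $Y=\rho V+\delta G$.
Then $\E|V-Y|^2=nd(2-2\rho)=nd\,\Psi(\alpha)^2$. By \ref{F:tal},
\begin{equation}\label{eq:bounded}
\limsup_{d\to\infty}\frac{W_2(V,G)}{\sqrt{nd}}
\le\Psi(\alpha)+\sqrt{2e^{-k^2}/n}\le\Psi(\alpha-1/n).
\end{equation}
To check the last inequality, use $1-4^{-s}\le2s\log2$ and
$\Psi(s)\le\sqrt2\,2^{-s}$ to get
\[
|\Psi'(s)|=\frac{4^{-s}\log2}{\Psi(s)\sqrt{1-4^{-s}}}
\ge\frac{0.4\cdot2^{-s}}{\sqrt s}\qquad(s>0).
\]
As $\alpha\le k/n$, this gives
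$\Psi(\alpha-1/n)-\Psi(\alpha)\ge0.4\cdot2^{-k}/\sqrt{nk}$, which is enough for
large $k$. The sequence $X$ was arbitrary, so \eqref{eq:bounded} holds uniformly
over matrices with a given row bound.

Now let $U\in\cV_{d,n}$ and $X=\sqrt d\,FD_1U$. Then $X^\top X=dI_n$. Each entry
of $X$ is a Rademacher sum of variance one, so each row satisfies
$\E|x_i|^4\le3n^2$. Fix $B\ge\sqrt n$, and let $X'$ be $X$ with the rows of norm
greater than $B$ set to zero. Then $\eta=|X-X'|^2/d$ has mean at most
$3n^2/B^2$. The matrix $\Sigma=X'^\top X'/d$ satisfies $\Sigma\preceq I$ and
$\tr(I-\Sigma)=\eta$.

If $\eta\le1/2$, put $X''=X'\Sigma^{-1/2}$. Then
$|X''-X'|^2/d=\tr(I-\Sigma^{1/2})^2\le\eta$. If $\eta>1/2$, let $X''$ consist of
the first $n$ columns of $H$. Then $|X''-X|^2/d\le4n\le8n\eta$. In both cases
$X''^\top X''=dI_n$ and the rows of $X''$ have norm at most $\sqrt2B$. Moreover,
\[
\frac{\E|X-X''|^2}{nd}\le\frac{24n^2}{B^2}.
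\]
Condition on $D_1$ and apply \eqref{eq:bounded} to $X''$. The remaining stages
are isometries, and $W_2^2$ is convex under mixtures. Hence
\[
\limsup_{d\to\infty}\sup_U\frac{W_2(\sqrt d\,T_kU,G)}{\sqrt{nd}}
\le\Psi(\alpha-1/n)+\frac{5n}B .
\]
Let $B\to\infty$ and use \eqref{eq:polar}.
\end{proof}

\section{Negative results: the cost of limited randomness}

\begin{theorem}[Wasserstein lower bound]\label{thm:lower}
For all $k,n\ge1$,
\[
\liminf_{d\to\infty}\ \inf_{U\in\cV_{d,n}}\frac{W_1(T_kU,RU)}{\sqrt n}\ge\Psi(k/n).
\]
The same bound holds with $T_kU$ replaced by any random element of $\cV_{d,n}$
that takes at most $2^{kd}$ values.
\end{theorem}

\begin{proof}
This is the classical covering argument. Let $\theta=G/|G|$, which is uniform on
the unit sphere of $\R^{nd}$. For a unit vector $v$ and $0<\rho<1$, the
spherical cap estimate gives
$\Prob(\ip\theta v\ge\rho)\le(1-\rho^2)^{(nd-1)/2}$. Choose $\rho$ with
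$1-\rho^2<4^{-k/n}$. By a union bound, with probability tending to one, $\theta$
is at distance at least $\sqrt{2-2\rho}$ from every possible value of
$T_kU/\sqrt n$. This bounds the cost of any coupling from below. By
\eqref{eq:polar} and the law of large numbers for $|G|^2$, we have
$W_1(\theta,RU/\sqrt n)\to0$. Finally, let $1-\rho^2\uparrow4^{-k/n}$.
\end{proof}

\subsection{The worst input for two stages}

For small $k$ the input matters, and $e_1$ is not the worst one.

\begin{proposition}\label{prop:two}
For $p\in\{1,2\}$, we have
$\lim_{d\to\infty}\sup_{|u|=1}W_p(T_2u,Ru)=\sqrt{2-2/\sqrt\pi}$.
\end{proposition}

\begin{proof}
Let $x=FD_1u$, and let $\theta$ be an independent uniform unit vector. By
rotation invariance, it is enough to compare $D_2x$ with $\theta$.

The vector $y=(|x_i|\sign\theta_i)_i$ has the law of $D_2x$. A Rademacher sum of
variance one has absolute mean at least $1/\sqrt2$ \cite{Szarek}, so
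$\E|x_i|\ge(2d)^{-1/2}$. Also
$\E|\theta_i|=\sqrt{2/\pi}/\E|G|\ge\sqrt{2/(\pi d)}$. Hence
$\E\ip y\theta\ge1/\sqrt\pi$, which proves the upper bound in every dimension.

For the lower bound, take $u=(e_1+e_2)/\sqrt2$. There is a fixed set $E$ of
$d/2$ coordinates such that $D_2x$ has entries $\pm\sqrt{2/d}$ on one of
$E,E^c$ and vanishes on the other. The largest inner product of $\theta$ with
such a vector is
\[
\sqrt{2/d}\,\max\Big\{\sum_{i\in E}|\theta_i|,\ \sum_{i\notin E}|\theta_i|\Big\}.
\]
By the law of large numbers, this tends to $1/\sqrt\pi$ in probability.
\end{proof}

\section{Scope and implications}\label{sec:scope}

\subsection{Quantization with an arbitrary codebook}

Let $\mathcal C\subset\R^d$ be any nonempty finite codebook, possibly depending
on $d$. Rotate a unit vector $u$ by an orthogonal matrix $Q$, round to the
nearest codeword, and rotate back. The error is $\dist(Qu,\mathcal C)$, which is
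a $1$-Lipschitz function of $Qu$. By \eqref{eq:intro-one},
\[
\Big|\big(\E\dist(T_ku,\mathcal C)^2\big)^{1/2}
-\big(\E\dist(Ru,\mathcal C)^2\big)^{1/2}\Big|\le2^{-k+C\log^2k}+o(1),
\]
uniformly in $u$ and $\mathcal C$. No product structure is required, so
full-dimensional lattice and trellis codebooks are included.

If $\mathcal C$ has at most $2^{bd}$ points, the cap estimate shows that the
root-mean-square error under $R$ is at least $2^{-b}-o(1)$. In high dimensions,
$b+O(\log^2(b+2))$ stages therefore reproduce that error to within one percent,
for every codebook with $b$ bits per coordinate.

\subsection{Explicit codebooks approaching Shannon's bound}

The set of possible outputs is itself a good codebook. Fix a rate $\alpha>0$.
Let $k=\lfloor\alpha n\rfloor$, $N=nd$ and $\rho=\sqrt{1-4^{-\alpha}}$, and let
$U$ consist of the first $n$ columns of the identity. Define
\[
\mathcal C=\{\rho\sqrt d\,FD_k\cdots FD_1U:\ D_1,\dots,D_k\text{ sign diagonals}\}
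\subset\R^N .
\]
This deterministic set has at most $2^{\alpha N}$ points, and each is computed
from its label in $O(kN\log N)$ operations. Let $d\to\infty$ and then
$n\to\infty$. Theorem~\ref{thm:upper} and \eqref{eq:polar} give couplings with
$N^{-1}\E\ip{\sqrt d\,T_kU}{G}\ge\rho-o(1)$. Therefore
\[
N^{-1}\E\dist(G,\mathcal C)^2\le1-\rho^2+o(1)=4^{-\alpha}+o(1).
\]
This is the optimal distortion at rate $\alpha$ \cite{Shannon}. We do not give
an efficient algorithm for finding the nearest codeword.

\subsection{Limits and open questions}

The proofs use only that $F$ is orthogonal with entries $\pm d^{-1/2}$, so they
apply to any sequence of real Hadamard matrices. Two questions remain. Is the
limiting distance in \eqref{eq:intro-one} of order exactly $2^{-k}$? How fast
may $k$ and $n$ grow with $d$ before \eqref{eq:intro-n} fails?

\appendix
\section{Auxiliary details for the positive theorem}\label{app:aux}

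\subsection{Flatness}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
It suffices to show that every entry has $L^{20}$ norm $O(d^{-1/2})$, because
then $\E\|A\|_{\max}=O(d^{2/20-1/2})$.

Let $Q$ have bounded operator norm and be independent of a sign diagonal $D$.
Given $Q$, each entry of $FDQ$ is a Rademacher sum of variance $O(1/d)$, so
\ref{F:hyp} gives the required bound. This covers $P_{l,j}$, the case
$P_{j+1,j}=F$ being clear. It also covers $S_l\Omega^\circ_{ab}S_j^\top$ for
$l>j$, since $D_{l-1}$ then occurs only once. The case $l<j$ follows by
transposition.

It remains to treat $\Gamma_j=S_j\Omega^\circ_{ab}S_j^\top$. The matrix
$\Gamma_3=F\Omega^\circ_{ab}F^\top$ has zero diagonal, because
$\tau(\Omega^\circ_{ab})=0$. Writing $D_j=\diag(\varepsilon)$,
\[
(\Gamma_{j+1})_{xy}=\sum_zF_{xz}F_{yz}(\Gamma_j)_{zz}
+\sum_{z\ne z'}F_{xz}F_{yz'}(\Gamma_j)_{zz'}\varepsilon_z\varepsilon_{z'} .
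\]
The first sum is a signed average of the diagonal entries of $\Gamma_j$. Given
$\Gamma_j$, the second has mean zero and variance at most
$2|\Gamma_j|^2/d^2=O(1/d)$. Induction on $j$ and \ref{F:hyp} complete the proof.
\end{proof}

\subsection{Entrywise squares}

\begin{proof}[Proof of Lemma~\ref{lem:schur}]
For $l=j+1$ the matrix in question is zero. Otherwise $P_{l,j}=FDQ$, where
$D=\diag(\varepsilon)$ is independent of the orthogonal matrix $Q=P_{l-1,j}$.
Then
\[
P_{l,j}\circ P_{l,j}=\sum_{z,z'}\varepsilon_z\varepsilon_{z'}A^{zz'},\qquad
A^{zz'}_{xy}=F_{xz}F_{xz'}Q_{zy}Q_{z'y},
\]
and $\sum_zA^{zz}=d^{-1}\one\one^\top$. Let $D'=\diag(\varepsilon')$ be an
independent copy of $D$. Decoupling gives
\[
\E\Big\|\sum_{z\ne z'}\varepsilon_z\varepsilon_{z'}A^{zz'}\Big\|
\le4\,\E\Big\|\sum_{z,z'}\varepsilon_z\varepsilon'_{z'}A^{zz'}\Big\|
=4\,\E\|(FDQ)\circ P'\|,\qquad P'=FD'Q .
\]
Indeed, the off-diagonal sum is four times the average, over a uniform subset
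$E$, of the sum over $E\times E^c$. The latter has the law of the conditional
expectation of the decoupled sum given $\varepsilon|_E$ and
$\varepsilon'|_{E^c}$, so Jensen's inequality applies.

Condition on $Q$ and $D'$. We have $(FDQ)\circ P'=\sum_z\varepsilon_zB_z$, where
$B_z=\diag(Fe_z)\,P'\diag(Q^\top e_z)$. Orthogonality of $F$, $P'$ and $Q$
gives
\[
\sum_zB_z^\top B_z=d^{-1}I,\qquad\sum_zB_zB_z^\top\preceq\|Q\|_{\max}^2I .
\]
By \ref{F:khi} and Lemma~\ref{lem:flat}, the expected norm is
$O(d^{-2/5}\sqrt{\log d})$.
\end{proof}

\subsection{Concentration of the log-density}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Regard $\Phi=\log p_J(Y)$ as a function of the independent variables
$D=(D_2,\dots,D_k)$ and $G$. Up to an additive constant,
\[
\Phi=\log\sum_{D'}e^{-|Z|^2/(2\delta^2)},\qquad
Z=\rho V(D)+\delta G-\rho V(D'),
\]
where $D'$ ranges over the sign configurations that agree with $D$ on $\cD_J$.
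Let $\langle\cdot\rangle$ denote the average over $D'$ with these weights. This
is the posterior given $(Y,\cD_J)$. If $D'$ is sampled from it, then $(Y,D')$
has the law of $(Y,D)$, and so $Z$ has the law of $\delta G$. In particular,
$\E|\nabla_G\Phi|^2=\delta^{-2}\E|\langle Z\rangle|^2\le nd$.

Let $\mu(D)$ be the largest row norm among the matrices $X$ and
$FD_j\cdots FD_2X$, $2\le j\le k$. Each entry of the latter is conditionally a
Rademacher sum of variance one, so $\E\mu(D)^4=O(\log^2d)$.

Fix a stage $j$, and flip its $i$th sign. This changes $V(D)$ by a matrix $v_i$
with $|v_i|\le2\mu(D)$. The matrices $v_1,\dots,v_d$ are mutually orthogonal,
since they are images under one isometry of matrices supported on different
rows. If $D_j$ belongs to $\cD_J$, the flip also changes $V(D')$, by a matrix
$v_i'$ with the analogous properties. Otherwise put $v_i'=0$. By Jensen's
inequality, the new value $\Phi^{(i)}$ satisfies
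\[
\Phi-\Phi^{(i)}\le\frac1{2\delta^2}
\Big\langle|Z+\rho(v_i-v_i')|^2-|Z|^2\Big\rangle .
\]
With $\mu=\max\{\mu(D),\mu(D')\}$, orthogonality and Cauchy--Schwarz give
\[
\E\sum_i(\Phi-\Phi^{(i)})_+^2
=O\big(\E\langle\mu^2|Z|^2+d\mu^4\rangle\big)=O(d\log^2d).
\]
Sum over the stages, and apply the Efron--Stein and Gaussian Poincar\'e
inequalities.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AC} N.~Ailon and B.~Chazelle. The fast Johnson--Lindenstrauss transform
and approximate nearest neighbors. \emph{SIAM J. Comput.} 39, 2009.

\bibitem{AILRS} A.~Andoni, P.~Indyk, T.~Laarhoven, I.~Razenshteyn and
L.~Schmidt. Practical and optimal LSH for angular distance. \emph{NeurIPS}, 2015.

\bibitem{BKMPV} R.~Ben-Basat, W.~Kuszmaul, M.~Mitzenmacher, A.~Portnoy and
S.~Vargaftik. Quantizing with randomized Hadamard transforms: efficient
heuristic now proven. arXiv:2605.06014, 2026.

\bibitem{Caffarelli} L.~Caffarelli. Monotonicity properties of optimal
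transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.}
214, 2000.

\bibitem{CD} S.~Chatterjee and A.~Dembo. Nonlinear large deviations.
\emph{Adv. Math.} 299, 2016.

\bibitem{CQSYZ} Q.~Chen, M.~Qin, F.~Song, P.~Yao and M.~Zhao. Rapid mixing of
parallel Kac's walk: from spheres to Stiefel manifolds. arXiv:2609.37999, 2026.

\bibitem{CP} S.~Chewi and A.-A.~Pooladian. An entropic generalization of
Caffarelli's contraction theorem via covariance inequalities.
\emph{C. R. Math.} 361, 2023.

\bibitem{Eldan} R.~Eldan. Gaussian-width gradient complexity, reverse
log-Sobolev inequalities and nonlinear large deviations.
\emph{Geom. Funct. Anal.} 28, 2018.

\bibitem{GR} L.~Goldstein and G.~Reinert. Stein's method and the zero bias
transformation with application to simple random sampling.
\emph{Ann. Appl. Probab.} 7, 1997.

\bibitem{HV} T.~S.~Han and S.~Verd\'u. Approximation theory of output
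statistics. \emph{IEEE Trans. Inform. Theory} 39, 1993.

\bibitem{KKMPSU} S.~Kudekar, S.~Kumar, M.~Mondelli, H.~Pfister,
E.~\c{S}a\c{s}o\u{g}lu and R.~Urbanke. Reed--Muller codes achieve capacity on
erasure channels. \emph{IEEE Trans. Inform. Theory} 63, 2017.

\bibitem{LNP} M.~Ledoux, I.~Nourdin and G.~Peccati. Stein's method, logarithmic
Sobolev and transport inequalities. \emph{Geom. Funct. Anal.} 25, 2015.

\bibitem{MMU} C.~M\'easson, A.~Montanari and R.~Urbanke. Maxwell construction:
the hidden bridge between iterative and maximum a posteriori decoding.
\emph{IEEE Trans. Inform. Theory} 54, 2008.

\bibitem{Montanari} A.~Montanari. Estimating random variables from random sparse
observations. \emph{Eur. Trans. Telecommun.} 19, 2008.

\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge
University Press, 2014.

\bibitem{Oliveira} R.~I.~Oliveira. On the convergence to equilibrium of Kac's
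random walk on matrices. \emph{Ann. Appl. Probab.} 19, 2009.

\bibitem{PSV} N.~Pillai, A.~Smith and V.~Vaikuntanathan. On the pseudo-mixing of
Kac's walk. arXiv:2608.17374, 2026.

\bibitem{Pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de
B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.

\bibitem{RT} P.~Raghavendra and N.~Tan. Approximating CSPs with global
cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.

\bibitem{Sepehri} A.~Sepehri. Wasserstein mixing of a systematic-scan random
rotation sampler. arXiv:2609.13424, 2026.

\bibitem{Serre} D.~Serre. Divergence-free positive symmetric tensors and fluid
dynamics. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 35, 2018.

\bibitem{Shannon} C.~E.~Shannon. Coding theorems for a discrete source with a
fidelity criterion. \emph{IRE Nat. Conv. Rec.}, part 4, 1959.

\bibitem{SX} M.~Sun and Z.~Xu. Hadamard transforms for dimension reduction.
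arXiv:2610.25762, 2026.

\bibitem{Szarek} S.~J.~Szarek. On the best constants in the Khinchin inequality.
\emph{Studia Math.} 58, 1976.

\bibitem{Talagrand} M.~Talagrand. Transportation cost for Gaussian and other
product measures. \emph{Geom. Funct. Anal.} 6, 1996.

\bibitem{Tropp} J.~A.~Tropp. An introduction to matrix concentration
inequalities. \emph{Found. Trends Mach. Learn.} 8, 2015.

\bibitem{DRIVE} S.~Vargaftik, R.~Ben-Basat, A.~Portnoy, G.~Mendelson,
Y.~Ben-Itzhak and M.~Mitzenmacher. DRIVE: one-bit distributed mean estimation.
\emph{NeurIPS}, 2021.

\bibitem{Villani} C.~Villani. \emph{Topics in Optimal Transportation}. American
Mathematical Society, 2003.

\bibitem{ORF} F.~X.~Yu, A.~T.~Suresh, K.~Choromanski, D.~Holtmann-Rice and
S.~Kumar. Orthogonal random features. \emph{NeurIPS}, 2016.

\bibitem{ZM} T.~Zilca and G.~Mendelson. Approximating uniform random rotations
by two-stage structured Hadamard rotations in high dimensions.
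arXiv:2604.23418, 2026.

\end{thebibliography}
\end{document}
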